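\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\Av}{\mathbf{A}}
\newcommand{\Qv}{\mathbf{Q}}
\newcommand{\Rv}{\mathbf{R}}
\newcommand{\Sv}{\mathbf{S}}
\newcommand{\Uv}{\mathbf{U}}
\newcommand{\Xv}{\mathbf{X}}
\newcommand{\Yv}{\mathbf{Y}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\qv}{\mathbf{q}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lv}{\boldsymbol{\lambda}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}

\begin{document}

\title{A Short Proof of the Capacity Theorem for Static Wireless Networks using Single-Parent Mutual Information Accumulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
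In this paper we give a short proof of the capacity theorem of Yang, Liu and Draper. The theorem concerns wireless networks with fixed link rates in which a receiver may accumulate information on a packet over several slots, from a single transmitter. We show that ordinary backpressure achieves the capacity region if each link finishes one packet of a commodity before it starts the next. The number of packets of that commodity that have crossed the link is then the integer part of the information sent. Omitting the rounding moves each queue by at most the maximum degree and leaves a linear recursion, to which a one-slot quadratic estimate applies. No epochs, virtual nodes or randomized comparison policies are needed. For bounded i.i.d.\ arrivals we obtain rate stability on the whole region, boundary included. For rates with slack $\epsilon$ we obtain an $O(1/\epsilon)$ bound on the average backlog, smaller than both bounds stated by Yang, Liu and Draper. The method also proves the stability of their virtual queue algorithm. An example shows that the backlog bound for that algorithm needs a correction depending on the weakest link rate.
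\end{abstract}

\begin{IEEEkeywords}
Mutual information accumulation, backpressure, capacity region, rate stability.
\end{IEEEkeywords}

\section{Introduction}

On a weak wireless link, one slot is not enough to convey a packet. With mutual information accumulation (MIA) the receiver stores what it has heard and decodes after several slots, so the link still contributes throughput. This puts memory into the service process. Whether a transmission completes a packet depends on earlier transmissions, and the usual one-slot drift analysis no longer applies to the packet queues.

Reference \cite{TE} introduces backpressure and its analysis by a quadratic Lyapunov function. Reference \cite{NU} determines the capacity region when several receivers can overhear a transmission and decoding takes one slot. References \cite{DLMY,UN} use MIA to reduce delay and energy. Yang, Liu and Draper \cite{YLD} study stability under MIA. Their main theorem states that, if link rates are fixed and each decoding relies on one transmitter, the capacity region is that of a fluid network with the same link rates.

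Achievability is proved in \cite{YLD} with an algorithm that freezes the schedule for $T$ slots and then discards all undecoded information. This requires a $T$-slot drift estimate, and it exhausts the region only as $T\to\infty$. To cover the interior with a single algorithm, \cite{YLD} builds a second network with two virtual nodes per link, states a capacity theorem for it, and compares the two regions. Reference \cite{FM} treats MIA over fading links, again by a multi-slot drift. Outside the wireless literature the closest work is that of Dai and Lin \cite{DL}. They use fluid limits to prove that maximum pressure policies with interruptible service are throughput optimal for a broad class of processing networks.

In this paper we keep the classical one-slot scheduling rule and change the vector whose drift is measured. Packet counts are sums and differences of integer parts of cumulative information flows, and we study the same sums without rounding. In the model of \cite{YLD}, recalled in Section~\ref{sec:model}, this gives three results.
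\begin{itemize}
\item We prove both directions of the capacity theorem. The only outside result used is the strong law of large numbers.
\item We show that one algorithm, with no parameter and no knowledge of the arrival rates, is rate stable on the whole closed region. In the interior its backlog bound is smaller than those stated in \cite[Theorems 2 and 4]{YLD}.
\item As a supplement, we prove the stability of the virtual queue algorithm of \cite{YLD} and correct its backlog bound.
\end{itemize}

Several ingredients are borrowed. The necessity argument is the path counting of \cite{NU,YLD}, carried out at a finite time. Committing a packet to a link until it is decoded is part of the virtual queue algorithm of \cite{YLD}, and the principle that interrupted service need not cost throughput is in \cite{DL}. It is standard that max-weight scheduling tolerates a bounded loss of weight \cite{Neely}. Our pathwise estimate is the computation behind Blackwell's approachability theorem \cite{Blackwell}, whose relation to backpressure is explained in \cite{WX}. What we add is the direct reduction in Lemma~\ref{lem:key}, which takes the place of the epochs, the virtual network and the fluid limits.

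Section~\ref{sec:model} sets up the model and Section~\ref{sec:capacity} states the capacity theorem. Section~\ref{sec:alg} gives the algorithm and its guarantees. Section~\ref{sec:disc} compares it with the algorithms of \cite{YLD}, and Section~\ref{sec:concl} concludes. Appendices~\ref{app:nec} and~\ref{app:suf} contain the entire proof of the capacity theorem. Appendix~\ref{app:virtual} proves the supplement.

\section{System Model}\label{sec:model}

\subsection{The Network and Its Traffic}
There are $N$ nodes and $K$ commodities, each named after its destination node. Slots are indexed by $t=0,1,2,\ldots$, and the network starts empty. In slot $t$, node $i\ne c$ receives $A_i^c(t)\le A_{max}$ new packets of commodity $c$, where $A_{max}\ge1$. The vectors $\Av(t)$ are i.i.d.\ with mean $\lv$. A packet that arrives or is decoded in one slot can be sent from the next slot on. Buffers are unlimited.

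The link rates $r_{ij}=r_{ji}\in[0,1]$ are fixed, with $r_{ii}=0$. Put $\Nc(i)=\{j:r_{ij}>0\}$ and $d=\max_i|\Nc(i)|$, and let $r_{min}$ be the least positive rate. The set of nodes that transmit in a slot must belong to a family $\Sc$ of \emph{activation patterns}, which is closed under taking subsets. Each of these nodes transmits one packet that it holds in decoded form. At most
\[
\mu_{max}=\max_{s\in\Sc,\,j}|s\cap\Nc(j)|\le d
\]
nodes can transmit to the same node at once.

All vectors are indexed by the pairs $(i,c)$ with $i\neq c$, and we read $q_c^c$ as $0$ for every vector $\qv$. We write $\ev_i^c$ for the unit vectors, with $\ev_c^c=\mathbf 0$, and $\one$ for the all-ones vector. The norm $\|\cdot\|$ is Euclidean.

\subsection{Accumulation at the Physical Layer}
Each time node $i$ transmits a packet, a listening neighbor $j$ gains a fraction $r_{ij}$ of it. As in \cite{YLD}, positive rates are rounded down so that $1/r_{ij}$ is an integer. Node $j$ can then decode after $1/r_{ij}$ transmissions of that packet by $i$, which need not be consecutive. Fractions of different packets cannot be combined, and an undecoded fraction cannot be forwarded.

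\subsection{Policy Space}
We use the three restrictions of \cite{YLD}.
\begin{itemize}
\item[A1.] At any time, only one node holds a given packet in decoded form.
\item[A2.] At any time, at most one other node accumulates information on that packet.
\item[A3.] Whenever a node decodes a packet, the information it uses comes from one transmitter, its \emph{parent}.
\end{itemize}
Assumption A3 allows overhearing and multiple copies. The converse is proved under A3 alone, while our algorithm obeys all three restrictions.

\section{Network Capacity with Single-Parent Accumulation}\label{sec:capacity}

Let $Y_i^c(t)$ count the distinct packets of commodity $c$ that entered at node $i$ and were decoded by node $c$ before time $t$. A policy is \emph{stable}, or rate stable, if with probability one
\begin{equation}\label{eq:stable}
\lim_{t\to\infty}\Yv(t)/t=\lv .
\end{equation}
The \emph{capacity region} $\Lambda$ is the closure of the set of rate vectors for which some policy obeying A3 is stable.

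Let $\Gamma$ be the set of $\lv\ge\mathbf 0$ for which there are nonnegative numbers $\mu_{ij}^c$, $\pi_s$ and $\theta_{ij}^c(s)$ such that
\begin{align}
\mu_{ci}^c=\mu_{ii}^c&=0 &&\forall i,c,\label{eq:c1}\\
\lambda_i^c+\sum_l\mu_{li}^c&\le\sum_j\mu_{ij}^c &&\forall c,\ i\ne c,\label{eq:c2}\\
\sum_c\mu_{ij}^c&\le r_{ij}\sum_c\sum_{s\in\Sc}\pi_s\theta_{ij}^c(s) &&\forall i,j,\label{eq:c3}\\
\sum_{s\in\Sc}\pi_s&\le1,\label{eq:c4}\\
\sum_{j,c}\theta_{ij}^c(s)&=\begin{cases}1,&i\in s\\0,&i\notin s\end{cases} &&\forall i,s.\label{eq:c5}
\end{align}
Here $\mu_{ij}^c$ is a flow rate and $\pi_s$ is the share of time given to pattern $s$. During that time, node $i$ gives a share $\theta_{ij}^c(s)$ to receiver $j$ and commodity $c$.

\begin{Theorem}[{\cite[Theorem 1]{YLD}}]\label{thm:cap}
For the network of Section~\ref{sec:model}, the capacity region under A3 is $\Lambda=\Gamma$.
\end{Theorem}

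Appendix~\ref{app:nec} proves necessity by showing that $\Gamma$ is closed and contains $\Yv(t)/t$ for every $t\ge1$. Sufficiency is Theorem~\ref{thm:alg}(a) below. That result also shows that the closure in the definition of $\Lambda$ is redundant, and that imposing A1--A2 loses nothing.

\section{One-Slot Backpressure Algorithm}\label{sec:alg}

\subsection{Queues and Weights}
Let $Q_i^c(t)$ be the number of decoded packets of commodity $c$ at node $i$ at the start of slot $t$. A \emph{lane} is a triple $(i,j,c)$ with $j\in\Nc(i)$ and $i\ne c$. At most one packet is \emph{bound} to each lane. A bound packet is counted in $Q_i^c$ until $j$ decodes it, so $\|\Qv(t)\|_1$ is the total number of undelivered packets. For $\qv\ge\mathbf 0$ define
\begin{equation*}
W_i(\qv)=\max_{j,c}r_{ij}[q_i^c-q_j^c]^+,\quad
M(\qv)=\max_{s\in\Sc}\sum_{i\in s}W_i(\qv),
\end{equation*}
where $[x]^+=\max\{x,0\}$.

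\subsection{The Algorithm}
The following steps are run in every slot, with ties broken by any fixed rule.
\begin{itemize}
\item[1)] \textbf{Pick a pattern.} Choose $s\in\Sc$ attaining $M(\Qv(t))$, and remove from it the nodes of weight zero.
\item[2)] \textbf{Pick the lanes.} Each $i\in s$ chooses a lane $(i,j,c)$ attaining $W_i(\Qv(t))$.
\item[3)] \textbf{Transmit.} If the chosen lane has no bound packet, node $i$ binds to it an unbound packet of commodity $c$, if it has one. It then transmits the lane's packet to $j$. If the lane is still empty, it stays silent.
\item[4)] \textbf{Keep partial packets.} Nothing is discarded. After the $(1/r_{ij})$-th transmission of a bound packet, $j$ decodes it, $i$ deletes its copy, and the binding ends.
\end{itemize}
The weights are those of classical backpressure \cite{TE}, and they ignore partial packets.

\begin{Theorem}\label{thm:alg}
For the network of Section~\ref{sec:model}, this algorithm has the following properties.
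\begin{itemize}
\item[(a)] It is stable for every $\lv\in\Gamma$.
\item[(b)] If $\lv+\epsilon\one\in\Gamma$ with $\epsilon>0$, then for every $t\ge1$,
\begin{equation}\label{eq:bound}
\frac1t\sum_{\tau=0}^{t-1}\E\|\Qv(\tau)\|_1\le\frac{B+8dN}{2\epsilon},
\end{equation}
where $B=KN(\mu_{max}+A_{max})^2$.
\end{itemize}
\end{Theorem}

The proof is in Appendix~\ref{app:suf}. The packet network differs from a fluid network in two ways. Information is counted as moved only when a packet is complete, and a selected node may have nothing to send because its packets are bound elsewhere. Since a lane holds one packet, each effect has size at most $d$ at any queue, however long the network runs and however weak the links are.

\section{Discussions}\label{sec:disc}
Nothing in this section is needed for Theorems~\ref{thm:cap} and~\ref{thm:alg}.

\subsection{Comparison of the Backlog Bounds}
Let $\lv+\epsilon\one\in\Gamma$ with $\epsilon>0$. The bound stated in \cite[Theorem 4]{YLD} for the virtual queue algorithm, with parameter $\eta\ge1$, is
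\begin{equation}\label{eq:old}
\frac{(2d+1)\big(KN(d+A_{max})^2+2N+(2\eta+1)KNd\big)}{\epsilon}.
\end{equation}
This is at least $(3B+9dN)/\epsilon$, which exceeds the bound in \eqref{eq:bound}.

The bound in \cite[Theorem 2]{YLD} for the $T$-slot algorithm requires $T>1/\epsilon$ and is at least
\[
\frac{BT^2}{2(\epsilon T-1)}\ge\frac{2B}{\epsilon^2}.
\]
Lemma~\ref{lem:dual} in Appendix~\ref{app:suf}, applied with $\qv=\ev_i^c$ and with $\qv=\sum_i\ev_i^c$, gives
\begin{equation}\label{eq:eps}
\lambda_i^c+\epsilon\le1,\qquad \epsilon d\le\epsilon(N-1)\le\mu_{max}.
\end{equation}
As $B\ge4N\mu_{max}$, we get $2B/\epsilon^2\ge(B+4dN)/\epsilon$, which again exceeds the bound in \eqref{eq:bound}. Theorem~\ref{thm:alg} thus replaces the $T$-slot algorithm, which we do not analyze. These comparisons concern upper bounds, not actual delays.

\subsection{The Virtual Queue Algorithm}\label{sec:virtual}
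The second algorithm of \cite{YLD} keeps a queue $U_i^c$ of uncommitted packets at each node, and buffers $V_{ij}^c$ and $P_{ij}^c$ at the two ends of each lane. For a given lane, abbreviate these to $U_i,U_j,V,P$, and put $r=r_{ij}$. There are three operations.
\begin{itemize}
\item A \emph{push} adds $(-1,\,1-r,\,r)$ to $(U_i,V,P)$. Its weight is $w^1=U_i-(1-r)V-rP$.
\item A \emph{resend} adds $(-r,\,r)$ to $(V,P)$. Its weight is $w^2=r(V-P)$.
\item A \emph{decoding} moves one packet from $P$ to $U_j$, or delivers it if $j=c$.
\end{itemize}
In each slot the algorithm performs pushes and resends of positive weight, at most one per node of an activation pattern, with the largest possible total weight. It also decodes on every lane with $P\ge U_j+\eta$. All decisions use the state at the start of the slot. The backlog is the sum of all the $U$, $V$ and $P$.

\begin{Theorem}\label{thm:virtual}
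Run this algorithm with $\eta\ge1$ on the network of Section~\ref{sec:model}.
\begin{itemize}
\item[(a)] It is stable for every $\lv\in\Gamma$. If $\lv+\epsilon\one\in\Gamma$ with $\epsilon>0$, its average expected backlog is at most
\[
\Big(2d+1+\frac{4KNd}{r_{min}}\Big)\frac{B'+2\eta N}{2\epsilon},
\]
where $B'=KN(d+A_{max})^2+N+KNd$.
\item[(b)] With $N=3$, $K=\eta=1$, $d=A_{max}=2$ and $\epsilon=1/4$, its long-run average expected backlog can be made arbitrarily large by weakening one link. Hence \eqref{eq:old} is not a valid bound for this algorithm in general.
\end{itemize}
\end{Theorem}

The proof is in Appendix~\ref{app:virtual}. The derivation of \eqref{eq:old} subtracts $\epsilon/(2d+1)$ from every flow $\mu_{ij}^c$ \cite[proof of Lemma 3]{YLD}, and the result is negative on a lightly used link. The guarantee \eqref{eq:old} can nevertheless be met, since the algorithm of Section~\ref{sec:alg} meets it.

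\section{Conclusions}\label{sec:concl}
With fixed link rates and one parent per decoding, mutual information accumulation requires no change to the backpressure weights. Keeping one packet in progress per lane holds the packet queues within a bounded distance of a linear recursion. Achievability of the capacity region and an $O(1/\epsilon)$ backlog bound then follow from one inequality. We have not treated fading links or accumulation from several transmitters.

\appendices

\section{Proof of Necessity in Theorem~\ref{thm:cap}}\label{app:nec}

The nonnegative solutions $(\lv,\mu,\pi,\theta)$ of \eqref{eq:c1}--\eqref{eq:c5} form a closed and bounded set, so its projection $\Gamma$ is closed. By \eqref{eq:stable}, it is enough to show that $\Yv(t)/t\in\Gamma$ for every policy obeying A3, every sample path and every $t\ge1$.

Take a packet delivered before time $t$. Starting at its destination, pass repeatedly from a node to the parent from which it first decoded the packet. The times at which these nodes first held the packet strictly decrease, so we trace a simple path back to the node where the packet entered. Let $t\mu_{ij}^c$ be the number of these paths that belong to commodity $c$ and contain the hop from $i$ to $j$. Then \eqref{eq:c1} holds, and \eqref{eq:c2} holds with equality for the vector $\Yv(t)/t$.

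For each hop $(i,j)$ on the path of a packet of commodity $c$, A3 provides $1/r_{ij}$ slots before $t$ in which $i$ transmitted that packet. Give node $i$ the label $(j,c)$ in those slots. No node gets two labels in one slot, because it transmits one packet and that packet's path leaves it at most once. Label the remaining transmissions arbitrarily.

Let $\pi_s$ be the fraction of the first $t$ slots that use pattern $s$, and let $\theta_{ij}^c(s)$ be the fraction of those in which $i$ has label $(j,c)$. For an unused pattern, take any $\theta(s)$ satisfying \eqref{eq:c5}. Then \eqref{eq:c4} and \eqref{eq:c5} hold. For each link $(i,j)$, node $i$ has label $(j,c)$ in exactly $t\sum_s\pi_s\theta_{ij}^c(s)$ slots, and this number is at least $t\mu_{ij}^c/r_{ij}$. This gives \eqref{eq:c3}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:alg}}\label{app:suf}

We begin with the standard weak duality inequality for flows.

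\begin{Lemma}\label{lem:dual}
If $\lv\in\Gamma$ and $\qv\ge\mathbf 0$, then $\ip{\qv}{\lv}\le M(\qv)$. In particular, $\|\lv\|_1\le M(\one)\le N$.
\end{Lemma}
\begin{IEEEproof}
Put $D_{ij}=\max_c[q_i^c-q_j^c]^+$, so that $r_{ij}D_{ij}\le W_i(\qv)$. Multiply \eqref{eq:c2} by $q_i^c$, sum, and use \eqref{eq:c3}--\eqref{eq:c5}:
\begin{align*}
\ip{\qv}{\lv}&\le\sum_{i,j,c}\mu_{ij}^c(q_i^c-q_j^c)\le\sum_{i,j}D_{ij}\sum_c\mu_{ij}^c\\
&\le\sum_s\pi_s\sum_{i\in s}\sum_{j,c}\theta_{ij}^c(s)W_i(\qv)\le M(\qv).
\end{align*}
\end{IEEEproof}

Let $F_{ij}^c(t)$ be $r_{ij}$ times the number of transmissions on lane $(i,j,c)$ before time $t$, and zero if $(i,j,c)$ is not a lane. A lane finishes one packet before it starts another, so exactly $\lfloor F_{ij}^c(t)\rfloor$ packets have crossed it. Hence
\begin{equation}\label{eq:Q}
Q_i^c(t)=\sum_{\tau<t}A_i^c(\tau)+\sum_l\lfloor F_{li}^c(t)\rfloor-\sum_j\lfloor F_{ij}^c(t)\rfloor .
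\end{equation}
Define $X_i^c(t)$ by the same formula without the floors. Then $\Xv(0)=\mathbf 0$ and
\begin{equation}\label{eq:X}
\Xv(t+1)=\Xv(t)+\Av(t)-\bv(t),
\end{equation}
where $\bv(t)$ is the sum of $r_{ij}(\ev_i^c-\ev_j^c)$ over the lanes that actually transmit in slot $t$. There are at most $N$ such lanes, so for $\lv\in\Gamma$,
\begin{equation}\label{eq:3N}
\|\lv-\bv(t)\|_1\le3N .
\end{equation}

\begin{Lemma}\label{lem:key}
If $\lv+\epsilon\one\in\Gamma$ with $\epsilon\ge0$, then in every slot of every sample path,
\begin{equation}\label{eq:key}
\ip{\Xv(t)}{\lv-\bv(t)}\le4dN-\epsilon\|\Qv(t)\|_1 .
\end{equation}
\end{Lemma}
\begin{IEEEproof}
We omit $t$. A node that transmits contributes $W_i(\Qv)$ to $\ip{\Qv}{\bv}$. A selected node stays silent only if all its packets of the chosen commodity $c$ are bound to other lanes, and then $W_i(\Qv)\le Q_i^c\le d$. With Lemma~\ref{lem:dual}, this gives
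\[
\ip{\Qv}{\bv}\ge M(\Qv)-dN\ge\ip{\Qv}{\lv}+\epsilon\|\Qv\|_1-dN .
\]
Removing the floors in \eqref{eq:Q} adds at most $d$ fractional parts and subtracts at most $d$, so $\|\Xv-\Qv\|_\infty\le d$. Since $\lv\in\Gamma$ by \eqref{eq:c2}, inequality \eqref{eq:3N} gives $\ip{\Xv-\Qv}{\lv-\bv}\le3dN$. The two estimates together yield \eqref{eq:key}.
\end{IEEEproof}

\emph{Proof of (a).} Put $\Sv(t)=\sum_{\tau<t}(\Av(\tau)-\lv)$. By the strong law of large numbers, $\Sv(t)=o(t)$ with probability one. Fix such a sample path and let $\Rv=\Xv-\Sv$. Then $\Rv(t+1)=\Rv(t)+\lv-\bv(t)$. By \eqref{eq:3N} and by \eqref{eq:key} with $\epsilon=0$,
\begin{align}
&\|\Rv(t+1)\|^2-\|\Rv(t)\|^2\nonumber\\
&\quad=2\ip{\Xv(t)-\Sv(t)}{\lv-\bv(t)}+\|\lv-\bv(t)\|^2\nonumber\\
&\quad\le8dN+6N\|\Sv(t)\|_\infty+9N^2=o(t).\label{eq:path}
\end{align}
Summing gives $\|\Rv(t)\|^2=o(t^2)$. Hence $\Xv(t)$ and $\Qv(t)$ are $o(t)$. Every undelivered packet is counted in $\Qv(t)$, so
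\[
0\le\sum_{\tau<t}A_i^c(\tau)-Y_i^c(t)\le\|\Qv(t)\|_1=o(t),
\]
which proves \eqref{eq:stable}. This also completes the proof of Theorem~\ref{thm:cap}. \hfill$\blacksquare$

\emph{Proof of (b).} Each entry of $\Av(t)-\bv(t)$ lies between $-1$ and $\mu_{max}+A_{max}$, so $\|\Av(t)-\bv(t)\|^2\le B$. The vector $\Xv(t)$ depends only on earlier arrivals and is therefore independent of $\Av(t)$. Squaring \eqref{eq:X} and using \eqref{eq:key},
\begin{align}
&\E\|\Xv(t+1)\|^2-\E\|\Xv(t)\|^2\nonumber\\
&\quad\le B+2\,\E\ip{\Xv(t)}{\lv-\bv(t)}\label{eq:mean}\\
&\quad\le B+8dN-2\epsilon\,\E\|\Qv(t)\|_1 .\nonumber
\end{align}
Summed over the first $t$ slots, the left side is $\E\|\Xv(t)\|^2\ge0$. This gives \eqref{eq:bound}. \hfill$\blacksquare$

If the network starts with a fixed backlog $\Qv(0)$ of unbound packets, add it to \eqref{eq:Q} and to $\Xv$. Part (a) is unchanged, and the bound in \eqref{eq:bound} gains the vanishing term $\|\Qv(0)\|^2/(2\epsilon t)$.

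\section{Proof of Theorem~\ref{thm:virtual}}\label{app:virtual}

\emph{Proof of (a).} No operation lacks data. A push of positive weight has $U_i\ge1$. A resend of positive weight has $V\ge r$, because $V$ is a multiple of $r$. A decoding has $P\ge1$. The vector $\xv$ of all the $U$, $V$ and $P$ therefore stays nonnegative and satisfies
\[
\xv(t+1)=\xv(t)+\Av(t)-\gv(t).
\]
Here $-\gv(t)$ is the total effect of the operations, and $\Av$ and $\lv$ are padded with zeros. In one slot each $U$ changes by at most $d+A_{max}$. At most $N$ of the $V$ and $KNd$ of the $P$ change, each by at most $1$. Thus $\|\Av-\gv\|^2\le B'$.

Let $G=\ip{\xv}{\gv}\ge0$. It is the total weight of the pushes and resends, plus $P-U_j$ for each decoding. For each lane put
\[
h=\max\{w^1,w^2,0\}+[P-U_j-\eta]^+ .
\]
By the definition of the algorithm, $G$ is at least the sum of $h$ over any set of lanes whose transmitters are distinct and form a pattern. Since $rw^1+(1-r)w^2=r(U_i-P)$, the number $h$ is at least each of
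\[
r(U_i-U_j-\eta),\qquad r(V-U_j-\eta),\qquad P-U_j-\eta .
\]
Apply the first bound to the lanes attaining $M(\Uv)$. If $\lv+\epsilon\one\in\Gamma$ with $\epsilon\ge0$, Lemma~\ref{lem:dual} then gives
\begin{equation}\label{eq:G}
G\ge M(\Uv)-\eta N\ge\ip{\Uv}{\lv}+\epsilon\|\Uv\|_1-\eta N .
\end{equation}
The other two bounds, applied to a single lane, give
\begin{equation}\label{eq:VP}
V+P\le2(U_j+\eta+G/r_{min}).
\end{equation}
A lane whose transmitter is in no pattern stays empty, so it also satisfies \eqref{eq:VP}.

By \eqref{eq:G}, $\ip{\xv}{\lv-\gv}\le\eta N$. As $\gv$ is bounded, the computation \eqref{eq:path} with $\xv,\gv$ in place of $\Xv,\bv$ shows that $\xv(t)=o(t)$ with probability one. Since $\|\xv\|_1$ counts the undelivered packets, the algorithm is stable.

Now let $\epsilon>0$ and $u=(B'+2\eta N)/(2\epsilon)$. Let a bar denote the expected average over the first $t$ slots. The computation \eqref{eq:mean} gives $\overline G\le B'/2+\overline{\ip{\Uv}{\lv}}$. Hence $\overline{\|\Uv\|_1}\le u$ by \eqref{eq:G}, and then $\overline G\le B'/2+(1-\epsilon)u\le u$ by \eqref{eq:eps}. Summing \eqref{eq:VP} over the lanes, we obtain
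\[
\overline{\|\xv\|_1}\le(2d+1)u+2KNd\,(\eta+u/r_{min}).
\]
The stated bound follows because $\eta\le u$. \hfill$\blacksquare$

\emph{Proof of (b).} Take destination $3$, rates $r_{12}=r_{23}=1$ and $r_{13}=1/m$ with $m\ge2$, and allow all patterns. In each slot, nodes $1$ and $2$ independently receive two packets with probability $1/8$ and none otherwise. Then $\lv=(1/4,1/4)$, and the two links of rate $1$ support $\lv+\frac14\one$. Write $V=V_{13}$. At all times $V_{12}=0$. Also $P_{13}\le1$, since $P_{13}$ grows in steps of $1/m$ and is decoded when it reaches $1$.

Call a slot \emph{busy} if both nodes receive packets, and fix an integer $H\ge2$. We claim that $V$ is at least $H$ at some time during any run of $4H$ busy slots, endpoints included. Suppose not. Both $U_1$ and $U_2$ grow by at least one in a busy slot, so they are at least $H$ throughout the last $3H$ slots of the run. In those slots a push on $(1,3)$ has weight greater than $U_1-H\ge0$. It outweighs a resend on $(1,3)$, because $w^1-w^2=U_1-V>0$. Node $1$ therefore pushes on $(1,3)$ or on $(1,2)$ in each of these $3H$ slots.

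A push on $(1,3)$ raises $V$ by at least $1/2$, so there are fewer than $2H$ of them. A push on $(1,2)$ has weight $U_1-P_{12}$, so it is chosen only if $P_{12}<H$. A decoding on $(1,2)$ requires $P_{12}\ge U_2+1\ge H+1$. Thus $\min\{P_{12},H\}$ never decreases in these slots, and it rises by one at each push on $(1,2)$. There are at most $H$ such pushes. The total is less than $3H$, a contradiction.

Since $V$ falls by at most $1/m$ per slot, $V(t)\ge H-1$ whenever the preceding $m$ slots contain such a run. For every $t\ge m$ it follows that
\[
\E V(t)\ge(H-1)\Big(1-\big(1-64^{-4H}\big)^{\lfloor m/(4H)\rfloor}\Big).
\]
The right side tends to $H-1$ as $m\to\infty$, and $H$ is arbitrary. The expression \eqref{eq:old} does not depend on $m$. \hfill$\blacksquare$

\end{document}
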